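# The price of an unknown variance in the Gaussian sequence model under convex constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y\sim N(\mu,\sigma^2\mathbb I_n)$, where $\mu$ lies in a known convex (or merely star-shaped) set $K$, bounded or not. Let $R$ be the minimax squared risk when $\sigma$ is known. We construct one estimator, free of $\sigma$, whose maximal risk is at most $(2+o(1))R$ at every noise level, where the $o(1)$ term depends on $n$ alone. The constant $2$ cannot be improved. More generally, we determine which bounds of the form $n\sigma^2h(R/n\sigma^2)$ can be guaranteed for all $K$ without knowing $\sigma$. They are exactly those attainable on Euclidean balls. In particular, ignorance of $\sigma$ is asymptotically free for all $K$ on the noise levels with $R\le\kappa_0n\sigma^2$ if and only if $\kappa_0\le(\sqrt5-1)/2$, even though $\sigma$ need not be consistently estimable there.

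## 1 Introduction

Suppose that $Y=\mu+\xi$, where $\xi\sim N(0,t\mathbb I_n)$, $t=\sigma^2$ is the noise variance, and $\mu$ lies in a known set $K\subset\mathbb R^n$. For an estimator $\hat\nu$, that is, a Borel function of $Y$, put
$$
\mathcal R(\hat\nu,t)=\sup_{\mu\in K}\mathbb E\|\hat\nu(Y)-\mu\|^2,\qquad R(t)=\inf_{\hat\nu}\mathcal R(\hat\nu,t),\qquad \kappa(t)=\frac{R(t)}{nt}.
$$
Thus $R(t)$ is the minimax risk when $t$ is known, and $\kappa(t)\le1$ is the fraction of the noise that cannot be removed.

Neykov (2023) found the order of $R(t)$ for every convex $K$. For bounded $K$ his estimator never uses $t$, and yet it is within an absolute constant of $R(t)$ for all $t$ at once. For unbounded $K$ his construction needs $t$, and he conjectured that this can be avoided. Results up to constants cannot tell whether anything is really lost by not knowing $t$. He observes, however, that such an estimator should return $Y$ whenever $Y\in K$, since the noise might be absent, and this suggests that something is lost. We ask for the exact amount,
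$$
\operatorname{Price}(K)=\inf_{\hat\nu}\ \sup_{t>0}\ \frac{\mathcal R(\hat\nu,t)}{R(t)} .
$$

Our answer is
$$
\lim_{n\to\infty}\ \sup_{K\subset\mathbb R^n}\operatorname{Price}(K)=2,
$$
whether the supremum runs over convex sets or over star-shaped sets. The supremum is finite for each $n$ and includes unbounded sets, so the conjecture follows. The estimator behind this result satisfies, with absolute constants $C,c>0$,
$$
\frac{\mathcal R(\hat\nu,t)}{R(t)}\le Cn^{-c}+
\begin{cases}
1, & \kappa(t)\le (3-\sqrt5)/2,\\
\kappa(t)/(1-\kappa(t))^2, & (3-\sqrt5)/2\le\kappa(t)\le1/2,\\
1/\kappa(t), & \kappa(t)\ge 1/2 .
\end{cases}\tag{1}
$$

One can do better at some noise levels by doing worse at others. Our main theorem describes these trade-offs completely: a bound expressed through $\kappa(t)$ is attainable on every $K$ if and only if it is attainable on balls. Two thresholds result. Asymptotically exact minimaxity on $\{t:\kappa(t)\le\kappa_0\}$ is always possible if and only if $\kappa_0\le(\sqrt5-1)/2$. If the estimator must also keep the minimax rate at the remaining noise levels, the condition becomes $\kappa_0<1/2$.

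There are two obstacles to the upper bound. The variance is not identifiable in general, so it cannot simply be estimated and plugged in. Also, minimax estimators over a general $K$ are not explicit, so they must be used as black boxes without losing a constant factor.

### 1.1 Related Literature

The closest results are those of Neykov (2023) and their extension to star-shaped sets by Prasadan and Neykov (2024). Pathak and Zhivotovskiy (2026) give another rate-optimal estimator. All of these hold up to constant factors. Exact constants are classical for special sets with known variance, beginning with the ellipses of Pinsker (1980). Baraud, Giraud and Huet (2009) study unknown variance in selection among linear models. Shen (2026) studies estimation of the noise level itself from one observation, under a bound on the covering complexity of the signal.

Part of our construction builds on Stein's unbiased risk estimate (Stein, 1981) and on score matching (Hyvärinen, 2005), whose relation is discussed by Ghosh et al. (2025). The nearest idea is due to Tachella, Davies and Jacques (2024). In a Bayesian setting they move $Y$ along the score, with a step equal to the inverse Fisher information per coordinate, which requires no knowledge of $t$. If the Bayes risk is $\kappa nt$, their rule loses a factor $1/(1-\kappa)$, and they note that it breaks down for a Gaussian prior. We use the same kind of direction. Their step is the largest variance compatible with the data, whereas (1) is obtained with the smallest variance compatible with the constraint, in the spirit of the discrepancy principle of Morozov (1966).

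### 1.2 Organization

Section 2 proves the lower bound, the upper bound and the characterization. Section 3 shows that ellipses and $\ell_p$ balls also have a price above one. Section 4 derives the two thresholds, and Section 5 lists open questions.

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\vee,\wedge$ for maximum and minimum. The letters $Z,W$ denote independent standard Gaussian vectors.

The set $K$ has at least two points and is star-shaped about one of its points, which we take to be $0$. Every convex set qualifies. Its diameter is $d\in(0,\infty]$, and $\Pi$ is the projection onto its closed convex hull. By Fatou's lemma, closing $K$ changes no maximal risk, so we assume that $K$ is closed. By Jensen's inequality, randomized estimators do not lower $R(t)$.

## 2 Main Results

For $\alpha\in[0,1]$ and $x\in(0,1]$ let
$$
q(\alpha,x)=1-2\alpha+\frac{\alpha^2}{x}=1-x+\frac{(\alpha-x)^2}{x}.
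$$

**Definition 2.1.** A *profile* is a non-decreasing Lipschitz function $h:[0,\kappa_0]\to[0,\infty)$, where $\kappa_0\in(0,1]$. It is *feasible* if for every $\theta\in(0,1)$ there is $\alpha\in[0,1]$ such that
$$
q(\alpha,x)\le h\Big(\frac{\theta}{\theta+x}\Big)\quad\text{for all }x\in[1-\theta,1]\text{ with }\frac{\theta}{\theta+x}\le\kappa_0. \tag{2}
$$

We will show that the risk bound $nt\,h(\kappa(t))$ is attainable exactly when $h$ is feasible. A feasible profile satisfies
$$
h(\kappa)\ge\kappa\ \text{ on }[0,\kappa_0],\qquad\text{and}\qquad h(1/2)\ge1\ \text{ if }\kappa_0=1. \tag{3}
$$
For the first claim take $\theta=\kappa$ and $x=1-\kappa$, and use continuity at the endpoints. For the second let $\theta\to1$. The choice $x=1-\theta$ forces $\alpha\to0$, while $x=1$ gives $(1-\alpha)^2\le h(1/2)$.

### 2.1 Lower Bound

If $K\subset B(0,r)$, the estimator $r^2Y/(r^2+nt)$ shows that
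$$
\kappa(t)\le \frac{r^2}{r^2+nt}. \tag{4}
$$
On a ball, a Gaussian signal can imitate part of the noise. An estimator must therefore commit to one amount of shrinkage for a whole interval of variances.

**Lemma 2.2.** Let $\theta\in(0,1]$ and $K=B(0,\sqrt{n\theta})$. For any estimators $\hat\nu_n$ there are numbers $\alpha_n\in[0,1]$ such that, for each fixed $x\in(1-\theta,1]$,
$$
\mathcal R(\hat\nu_n,x)\ge nx\,\big(q(\alpha_n,x)-o(1)\big).
$$

*Proof.* Projecting onto $K$ does not increase the loss, so assume that $\hat\nu_n$ takes values in $K$. Put $\alpha_n'=1-\mathbb E\langle\hat\nu_n(Z),Z\rangle/n\ge0$ and $\alpha_n=\alpha_n'\wedge1$.

Draw $\mu\sim N(0,(1-x)\mathbb I_n)$ and let the noise variance be $x$. Then $Y\sim N(0,\mathbb I_n)$ for every $x$, and $\mu\mid Y\sim N((1-x)Y,x(1-x)\mathbb I_n)$. By the Cauchy–Schwarz inequality,
$$
\mathbb E\|\hat\nu_n-\mu\|^2=nx(1-x)+\mathbb E\|\hat\nu_n-(1-x)Y\|^2\ge nx(1-x)+n(\alpha_n'-x)^2\ge nx\,q(\alpha_n,x).
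$$
Since $1-x<\theta$, we have $\mathbb P(\mu\notin K)\to0$. As $\mathbb E\|\hat\nu_n-\mu\|^4=O(n^2)$, this event contributes $o(n)$ to the left side. The rest is at most $\mathcal R(\hat\nu_n,x)$. ∎

All the variances in this proof have $\kappa(x)\le\theta$, and they are asymptotically indistinguishable. So no bound $\kappa(t)\le\kappa_0$ with fixed $\kappa_0>0$ guarantees that $t$ can be estimated consistently.

### 2.2 Upper Bound

We first explain the estimator informally. When $\kappa(t)$ is very small, the distance from $Y$ to $K$ reveals $t$, and we plug it in. Otherwise, Stein's formula lets us find, without knowing $t$, a direction $S$ and a number $J$ such that $Y+uS$ has loss close to $n(t-2utJ+u^2J)$ for every step $u$.

The best step is $u=t$, and its loss lies between $0$ and about $R(t)$. Hence
$$
1-\kappa(t)\le tJ\le1
$$
approximately. This leaves an interval of plausible variances, and we choose $u$ to perform well on all of it. For $K=B(0,r)$, taking the smallest plausible variance gives the estimator $(1\wedge r^2/\|Y\|^2)Y$.

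The first lemma explains why no set is worse than the ball. Define $\tau(t)\in(0,\infty]$ by $1/\tau(t)=n/R(t)-1/t$, so that
$$
\kappa(t)=\frac{\tau(t)}{\tau(t)+t},
$$
with the ratio read as $1$ when $\tau(t)=\infty$. In view of (4), $n\tau(t)$ acts as an effective squared radius.

**Lemma 2.3.** Let $0<v\le t$.

(a) $\tau(v)\le\tau(t)$.

(b) $R(v)\le R(t)\le(t/v)R(v)$. Equivalently, $\kappa(t)\le\kappa(v)\le(t/v)\kappa(t)$.

(c) $R(t)\ge c_0(t\wedge d^2)$ for an absolute $c_0>0$.

*Proof.* Let $v<t$ and $Y\sim N(\mu,v\mathbb I_n)$. The vectors $Y_1=Y+\sqrt{t-v}\,W$ and $Y_2=Y-vW/\sqrt{t-v}$ are independent with mean $\mu$. Their variances are $t$ and $w$, where $1/w=1/v-1/t$. The estimator $a\hat\nu(Y_1)+(1-a)Y_2$ has risk at most $a^2\mathcal R(\hat\nu,t)+(1-a)^2nw$. Optimizing gives $1/R(v)\ge1/R(t)+1/(nw)$. This is (a), and it implies $R(v)\le R(t)$.

If instead $Y\sim N(\mu,t\mathbb I_n)$, then $\sqrt{v/t}\,Y$ has variance $v$ and mean $\sqrt{v/t}\,\mu\in K$. Rescaling an estimator gives $R(t)\le(t/v)R(v)$.

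Finally, $K$ contains a segment of length $(\sqrt t\wedge d)/3$. Le Cam's two-point bound for its endpoints gives (c). ∎

Part (a) is a minimax counterpart of the Fisher information inequality of Stam (1959).

Next we show that nearly minimax estimators can be taken to be Lipschitz and insensitive to small errors in the variance. The construction is a variant of the Yosida regularization of a monotone map (see Bauschke and Combettes, 2011).

**Lemma 2.4.** For $v>0$ and $0<\lambda\le1/10$ there is a $(2/\lambda)$-Lipschitz estimator $\delta_{v,\lambda}$ such that
$$
\mathcal R(\delta_{v,\lambda},t)\le(1+5\lambda)R(t)\qquad\text{whenever } e^{-2\lambda^2}\le t/v\le1 .
$$

*Proof.* Take finitely many pairs $(\mu_i,t_i)$, with $\mu_i\in K$ and $t_i$ in the stated range, and probability weights $\pi_i$. Let $w=(1+\lambda)^2v$. Let $m$ be the posterior mean at variance $w$ for the prior with mass $\pi_i$ at $\mu_i$. Its Bayes risk $b$ is at most $R(w)\le(1+\lambda)^2R(v)$.

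The Jacobian of $m$ is the posterior covariance divided by $w$. Hence $m$ is monotone: $\langle m(y)-m(y'),y-y'\rangle\ge0$. With $\zeta=\sqrt w\,Z$, Stein's formula shows that $b_i=\mathbb E\langle\zeta,m(\mu_i+\zeta)-\mu_i\rangle$ is the expected trace of the posterior covariance under $\mu_i$. Thus $b_i\ge0$ and $\sum_i\pi_ib_i=b$.

Define $\delta(y)$ by the equation
$$
\delta=m\big(y+\lambda(y-\delta)\big).
$$
A solution exists by Brouwer's theorem on the convex hull of the $\mu_i$. If $\delta,\delta'$ are solutions at $y,y'$, monotonicity gives
$$
\lambda\|\delta-\delta'\|^2\le(1+\lambda)\langle\delta-\delta',y-y'\rangle.
$$
So $\delta$ is uniquely defined, monotone and $(2/\lambda)$-Lipschitz.

Fix $i$ and write $\sqrt{t_i/v}=1-\beta$, where $0\le\beta\le\lambda^2$. Let $e=\delta(\mu_i+\sqrt{t_i}Z)-\mu_i$ and $\tilde e=m(\mu_i+\zeta)-\mu_i$. The defining equation reads $\mu_i+e=m(\mu_i+\zeta-\beta\zeta-\lambda e)$. Monotonicity of $m$ gives $\langle e-\tilde e,\beta\zeta+\lambda e\rangle\le0$, that is,
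$$
\|e\|^2\le\langle e,\tilde e\rangle+\frac\beta\lambda\langle\zeta,\tilde e\rangle-\frac\beta\lambda\langle\zeta,e\rangle .
$$
Monotonicity of $\delta$ gives $\mathbb E\langle\zeta,e\rangle\ge0$. Using $2\langle e,\tilde e\rangle\le\|e\|^2+\|\tilde e\|^2$, we get $\mathbb E\|e\|^2\le\mathbb E\|\tilde e\|^2+2\lambda b_i$. The $\pi$-average risk of $\delta$ is therefore at most
$$
R^*=(1+2\lambda)(1+\lambda)^2R(v).
$$

The class $\mathcal L$ of $(2/\lambda)$-Lipschitz maps is convex, and the risk at any pair $(\mu,t)$ is convex on it. By the minimax theorem (Fan, 1953), for any finite set of pairs the infimum over $\mathcal L$ of the largest risk is at most $R^*$. Hence the sets
$$
\{\delta\in\mathcal L:\text{the risk at }(\mu,t)\text{ is at most }R^*+1/k\},\qquad k\ge1,
$$
have the finite intersection property. They are compact for locally uniform convergence, by the Arzelà–Ascoli theorem and Fatou's lemma, because a bound on the risk bounds $\|\delta(\mu)-\mu\|$. Let $\delta_{v,\lambda}$ belong to all of them. By Lemma 2.3(b),
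$$
R^*\le\frac{(1+2\lambda)(1+\lambda)^2}{(1-\lambda^2)^2}R(t)\le(1+5\lambda)R(t).\qquad∎
$$

The distance to $K$ supplies a first guess of the noise level. Put $\rho=\operatorname{dist}(Y,K)/\sqrt n$ and $\bar\rho=(\mathbb E\rho^2)^{1/2}$.

**Lemma 2.5.** For all $\mu\in K$, $t,v>0$ and $0<\lambda\le1/10$,
$$
\sqrt t\,\big(1-4\kappa(t)^{1/4}\big)\le\bar\rho\le\sqrt t, \tag{5}
$$
$$
\sqrt{(1+5\lambda)\kappa(v)}\ge\sqrt{\frac t{t+v}}-\frac{3\bar\rho}{\lambda\sqrt v}. \tag{6}
$$

*Proof.* Let $X$ be a measurably chosen nearest point of $K$ to $Y$. Then $\|Y-X\|\le\|\xi\|$, which gives $\bar\rho\le\sqrt t$ and $\mathbb E\|X-\mu\|^2\le4nt$.

Let $w=4t/\sqrt{\kappa(t)}$, $\tilde Y=X+\sqrt w\,W$ and $\hat X=\mathbb E[X\mid\tilde Y]$. A Bayes risk is at most the minimax risk, so $\mathbb E\|X-\hat X\|^2\le R(w)\le nw\kappa(t)$. The mutual information satisfies $I(\xi;\tilde Y)\le\mathbb E\|X-\mu\|^2/(2w)\le2nt/w$. The Gaussian rate–distortion bound (Cover and Thomas, 2006) states that
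$$
\mathbb E\|\xi-\mathbb E[\xi\mid\tilde Y]\|^2\ge nt\,e^{-2I(\xi;\tilde Y)/n}.
$$
It follows that $\mathbb E\|\mathbb E[\xi\mid\tilde Y]\|^2\le4nt^2/w$.

Now take the expected inner product of $\xi$ with $\xi=(Y-X)+(X-\hat X)+(\hat X-\mu)$, conditioning on $\tilde Y$ in the last term. This gives
$$
nt\le\sqrt{nt}\,\sqrt n\,\bar\rho+\sqrt{nt}\sqrt{nw\kappa(t)}+\sqrt{4nt^2/w}\,\sqrt{4nt},
$$
which is the lower bound in (5).

For (6), let $\delta=\delta_{v,\lambda}$. The Lipschitz property gives
$$
\|\delta(Y+\sqrt vW)-Y\|\le\|\delta(X+\sqrt vW)-X\|+\frac3\lambda\|Y-X\| .
$$
Since $Y$ is Gaussian, the left side has second moment at least $ntv/(t+v)$. The first term on the right has second moment at most $(1+5\lambda)R(v)$. Take $L^2$ norms and divide by $\sqrt{nv}$. ∎

We can now define the estimator. Fix a feasible profile $h$. For $\theta\in(0,1)$ let $\alpha(\theta)$ be a Borel choice of $\alpha$ in (2). The least valid $\alpha$ is such a choice, being upper semicontinuous in $\theta$. For $\theta\le0$ set $\alpha(\theta)=1$.

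Let $t_0=\inf\{t>0:\kappa(t)\le\kappa_0\}$. If this set is empty there will be nothing to prove. Otherwise, by Lemma 2.3(b), it consists of all positive $t\ge t_0$. Put
$$
c=\frac1{2000},\qquad\varepsilon=n^{-c},\qquad\gamma=\varepsilon^{17},\qquad\eta=\gamma^7 .
$$
For $i\in\mathbb Z$ define
$$
f_i=\delta_{\exp((i+2)\varepsilon^2/2),\,\varepsilon},\qquad w_i=e^{i\eta^2},\qquad g_i(y)=\delta_{w_i,\eta}(y)-y .
$$
Let $\ell(t)=2\varepsilon^{-2}\log t$ and $\Lambda(z)=(1-|z|)\vee0$. Lemma 2.4 applies to $f_i$ at variance $t$ whenever $|i-\ell(t)|\le2$. Each $g_i$ is $(3/\eta)$-Lipschitz, and we set its divergence to $0$ on the null set where it is not differentiable.

> **Algorithm 1.**
>
> 1. *(Plug-in branch.)* If $\rho>0$ and $\kappa(\rho^2)\le\varepsilon^{16}$, project $\sum_i\Lambda(\ell(\rho^2)-i)f_i(Y)$ onto $B(Y,2\sqrt n\rho)$, apply $\Pi$, and return the result.
> 2. *(Stein branch.)* Otherwise put $\hat v=\rho^2\vee t_0$. If $\hat v=0$, return $Y$.
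> 3. For each $i$ with $\hat v/2\le w_i\le2\hat v/\gamma^4$, compute
> $$A_i=\|g_i(Y)\|^2/n+\eta\hat v,\qquad D_i=-\operatorname{div}g_i(Y)/n .$$
> Let $k$ be the smallest index maximizing $D_i^2/A_i$. Put $J=D_k^2/A_k$ and $S=(D_k/A_k)g_k(Y)$.
> 4. Form the set of plausible variances
> $$\mathcal T=\big\{v\in[\hat v/2,\hat v/\gamma^4]:\ v\ge t_0,\ \ 1-\kappa(v)-10\eta\le vJ\le1+2\eta\big\},$$
> and let $\underline v$ be its minimum if it is nonempty.
> 5. If $\mathcal T=\emptyset$ or $\underline vJ\le\gamma^5$, put $u=0$. Otherwise put
> $$s=\frac1{(1+\gamma)J},\qquad\theta=1-\frac{\underline v}{s},\qquad u=\big(\alpha(\theta)s\big)\wedge\frac{\hat v}{\gamma^4}.$$
> 6. Return $\Pi(Y+uS)$.

Every step is a Borel function of $Y$, and none uses $t$. Until the end of the proof of Theorem 2.7, constants $C$ depend only on the profile, and $n$ exceeds a number $n_0$ depending only on the profile. For $n\le n_0$ we use the estimator $\Pi Y$ instead.

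The next lemma is deterministic. It transfers condition (2) from the ball to $K$.

**Lemma 2.6.** In the Stein branch with $\hat v>0$, we have $\|uS\|^2\le4n\hat v/\gamma^8$, and
$$
1-2uJ+\frac{u^2J}{v}\le h(\kappa(v))+C\gamma\qquad\text{for every }v\in\mathcal T .
$$

*Proof.* We always have $\|S\|^2\le nJ$. If $u\ne0$, then $\mathcal T$ is nonempty, so $J\le4/\hat v$. This gives the first claim.

Let $v\in\mathcal T$. If $\underline vJ\le\gamma^5$, then $vJ\le2\underline vJ/\gamma^4\le2\gamma$. Hence $h(\kappa(v))\ge\kappa(v)\ge1-3\gamma$ by (3), and the claim holds with $u=0$.

Suppose that $\underline vJ>\gamma^5$. The left side of the claim is a quadratic in $u$, minimized at $v\le\hat v/\gamma^4$. Truncating $u$ at $\hat v/\gamma^4$ can only decrease it, so we may take $u=\alpha(\theta)s$. If $\theta\le0$, then $u=s\le v$, and the left side is at most $1-sJ\le\gamma$.

It remains to treat $\theta\in(0,1)$. Since $10\eta\le\gamma^6\le\gamma\underline vJ$,
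$$
\frac{\underline v}{\tau(\underline v)+\underline v}=1-\kappa(\underline v)\le(1+\gamma)\underline vJ=\frac{\underline v}s .
$$
Thus $\tau(\underline v)\ge s-\underline v=\theta s$. Put $v'=v\wedge s$ and $x=v'/s\in[1-\theta,1]$. As $v'\ge\underline v\ge t_0$, Lemma 2.3(a) gives $\tau(v')\ge\theta s$, and so
$$
\frac\theta{\theta+x}\le\kappa(v')\le\kappa_0 .
$$
Condition (2) now yields $q(\alpha(\theta),x)\le h(\kappa(v'))$. Also $v/v'\le(1+\gamma)(1+2\eta)\le1+2\gamma$, so $\kappa(v')\le\kappa(v)+2\gamma$ by Lemma 2.3(b). Therefore
$$
1-2uJ+\frac{u^2J}v\le1-sJ+sJ\,q(\alpha(\theta),x)\le h(\kappa(v))+C\gamma.\qquad∎
$$

**Theorem 2.7.** Let $h$ be a feasible profile. For every $n$ and every star-shaped $K\subset\mathbb R^n$, the estimator $\hat\nu$ defined above satisfies
$$
\mathcal R(\hat\nu,t)\le nt\,h(\kappa(t))+Cn^{-c}R(t)\qquad\text{for all }t>0\text{ with }\kappa(t)\le\kappa_0 . \tag{7}
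$$

*Proof.* For $n\le n_0$, the risk of $\Pi Y$ is at most $nt\wedge d^2\le nR(t)/c_0$, and we enlarge $C$. Let $n>n_0$, and fix $\mu\in K$ and a positive $t\ge t_0$. Write $L=\|\hat\nu-\mu\|^2$. The final projection $\Pi$ never increases the loss.

*Step 1: exceptional events.* Let $i_*$ be the smallest index with $w_{i_*}\ge t$, and put
$$
\Delta_i=\frac{\langle\xi,g_i(Y)\rangle-t\operatorname{div}g_i(Y)}n .
$$
Consider the following events.

- $E_1$: $\big|\|\xi\|^2-nt\big|\le\eta nt$ and $|\rho-\bar\rho|\le\eta\sqrt t$.
- $E_2$: $\|f(Y)-\mu\|^2\le\mathbb E\|f(Y)-\mu\|^2+\eta nt$ for $f=\delta_{w_{i_*},\eta}$ and for the at most four maps $f=f_i$ with $|i-\ell(t)|<2$.
- $E_3$: $|\Delta_i|\le\eta^4t$ for all $i$ with $\gamma^{10}t/2\le w_i\le4t/\gamma^4$.

As functions of $\xi$, the variables $\|\xi\|$ and $\sqrt n\rho$ are $1$-Lipschitz. The norms in $E_2$ are $(2/\eta)$-Lipschitz and have second moments at most $3nt/2$. Gaussian concentration with deviation $\eta^2\sqrt{nt}$ gives
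$$
\mathbb P(E_1^c)+\mathbb P(E_2^c)\le Ce^{-n\eta^6/8}\le e^{-\sqrt n}.
$$

For $E_3$ we use the second-order Stein formula (Bellec and Zhang, 2021, Theorem 2.1). For Lipschitz $g$ it states that
$$
\mathbb E\big(\langle\xi,g(Y)\rangle-t\operatorname{div}g(Y)\big)^2=t\,\mathbb E\|g(Y)\|^2+t^2\,\mathbb E\operatorname{tr}\big[(\nabla g(Y))^2\big].
$$
By Lemma 2.4, $\|g_i(\mu+\sqrt{w_i}Z)\|$ has $L^2$ norm at most $3\sqrt{nw_i}$. For the indices in $E_3$, the Lipschitz property then gives $\mathbb E\|g_i(Y)\|^2\le Cnt/(\eta^2\gamma^4)$. Hence $\mathbb E\Delta_i^2\le Ct^2/(n\eta^3)$. There are at most $\eta^{-3}$ such indices, so Chebyshev's inequality gives $\mathbb P(E_3^c)\le C/(n\eta^{14})$.

Since $n\rho^2\le\|\xi\|^2$ and $t_0\le t$, the truncation in the plug-in branch and Lemma 2.6 show that always
$$
L\le d^2\wedge C\gamma^{-8}(\|\xi\|^2+nt).
$$
Let $E=E_1\cap E_2\cap E_3$. By the Cauchy–Schwarz inequality, Lemma 2.3(c), and $n^{-1/2}\le\gamma^{58}$,
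$$
\mathbb E[L;E_1^c]\le C\varepsilon R(t),\qquad\mathbb E[L;E^c]\le C\gamma^{-57}n^{-1/2}nt\le C\gamma nt. \tag{8}
$$
On $E_1$ we have $\rho^2\vee t_0\le2t$.

*Step 2: the plug-in branch.* If $\kappa(t)>2\varepsilon^{16}$, this branch is not used on $E_1$. Indeed, $\rho>0$ then implies $\kappa(\rho^2)\ge\kappa(2t)\ge\kappa(t)/2>\varepsilon^{16}$.

Suppose that $\kappa(t)\le2\varepsilon^{16}$. By (5), on $E_1$ we have $|\rho/\sqrt t-1|\le5\varepsilon^4$. It follows that $|\ell(\rho^2)-\ell(t)|\le\varepsilon$ and $\mu\in B(Y,2\sqrt n\rho)$. The weights $\Lambda(\ell(\rho^2)-i)$ sum to one. So whenever this branch is used on $E_1$, convexity gives
$$
L\le\sum_{|i-\ell(t)|<2}\big(\Lambda(\ell(t)-i)+\varepsilon\big)\|f_i(Y)-\mu\|^2 . \tag{9}
$$
The weights in (9) are deterministic, with sum at most $1+4\varepsilon$.

If $\kappa(t)\le\varepsilon^{16}/2$, this branch is always used on $E_1$, because $\kappa(\rho^2)\le\kappa(t/2)\le2\kappa(t)$. Taking expectations in (9) and using (8) gives $\mathbb EL\le(1+C\varepsilon)R(t)$. By (3), this proves (7) in that case.

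From now on assume $\kappa(t)>\varepsilon^{16}/2$, so that $\gamma nt\le2\varepsilon R(t)$. By (8), it suffices to prove that
$$
L\le nt\,h(\kappa(t))+C\varepsilon R(t)+C\gamma nt\qquad\text{on }E. \tag{10}
$$
In the plug-in branch this follows from (9), $E_2$ and (3). For the rest of the proof we work on $E$, in the Stein branch.

*Step 3: the loss along $S$.* Suppose that $\hat v\ge\gamma^{10}t$. Then $E_3$ covers all indices used by the algorithm. We have $\langle\xi,S\rangle/n=-tJ+(D_k/A_k)\Delta_k$, where $|D_k|\le3/\eta$ and $A_k\ge\eta\hat v$. For $0\le a\le\hat v/\gamma^4$ it follows that
$$
2a|D_k\Delta_k|/A_k\le6\eta^2t/\gamma^4\le\eta t.
$$
For all such $a$, therefore,
$$
\frac{\|\xi+aS\|^2}{nt}\le1-2aJ+\frac{a^2J}t+2\eta . \tag{11}
$$

*Step 4: the case $t\le\hat v/\gamma^4$.* We claim that $t\in\mathcal T$. Taking $a=t$ in (11) gives $tJ\le1+2\eta$. Next, $w_{i_*}\in[t,2t]$, so the algorithm uses the index $i=i_*$. For this index,
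$$
\frac{\|\xi+g_i(Y)\|^2}n=\frac{\|\xi\|^2}n+2\Delta_i-\eta\hat v+A_i-2tD_i\ge t(1-4\eta)-t^2J,
$$
because $A_i-2tD_i\ge-t^2D_i^2/A_i$. By $E_2$ and Lemma 2.4, the left side is at most $t(\kappa(t)+6\eta)$. Thus $tJ\ge1-\kappa(t)-10\eta$, and $t\in\mathcal T$. Now (11) with $a=u$ and Lemma 2.6 with $v=t$ give (10).

*Step 5: the case $t>\hat v/\gamma^4$.* Here $t_0<\gamma^4t$ and $\rho<\gamma^2\sqrt t$, so $\bar\rho\le2\gamma^2\sqrt t$. Apply (6) with $\lambda=\gamma$. The choice $v=\gamma t>t_0$ gives $\kappa_0\ge\kappa(v)\ge1-C\sqrt\gamma$, which for large $n_0$ is possible only if $\kappa_0=1$. The choice $v=t$ gives $\kappa(t)\ge1/2-C\gamma$. By (3), we conclude that $h(\kappa(t))\ge1-C\gamma$.

It is therefore enough to show that $L\le(1+C\gamma)nt$. If $\hat v=0$, this follows from $E_1$. If $0<\hat v<\gamma^{10}t$, it follows from $E_1$ and the bound $\|uS\|^2\le4\gamma^2nt$ of Lemma 2.6. If $\hat v\ge\gamma^{10}t$, it follows from (11), since $0\le u\le t$. This proves (10) in all cases. ∎

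The two bounds combine into the following characterization.

**Theorem 2.8.** For a profile $h$ on $[0,\kappa_0]$, the following are equivalent.

(i) The profile is feasible.

(ii) There is a constant $C$ such that every star-shaped set, in every dimension, has an estimator satisfying (7).

(iii) For every $\theta\in(0,1)$, the balls $B(0,\sqrt{n\theta})$ have estimators with $\mathcal R(\hat\nu_n,t)\le nt\,(h(\kappa(t))+o(1))$ for all $t$ with $\kappa(t)\le\kappa_0$.

*Proof.* Theorem 2.7 shows that (i) implies (ii), and (ii) implies (iii) because $R(t)\le nt$.

Assume (iii) and fix $\theta$. Let $\alpha$ be a limit point of the numbers $\alpha_n$ of Lemma 2.2. By (4), $\kappa(x)\le\theta/(\theta+x)$. Since $h$ is non-decreasing, Lemma 2.2 gives the inequality in (2) for every relevant $x>1-\theta$. If $x=1-\theta$ is relevant, then so is every $x\in(1-\theta,1]$, and the inequality extends by continuity. ∎

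**Theorem 2.9.** Every star-shaped $K\subset\mathbb R^n$ has an estimator satisfying (1) for all $t>0$. In particular, $\operatorname{Price}(K)\le2+Cn^{-c}$ with $C$ absolute. For Euclidean balls, $\operatorname{Price}(K)\to2$ as $n\to\infty$.

*Proof.* Take $\kappa_0=1$ and
$$
h(\kappa)=\kappa\vee\Big(\frac{\kappa^2}{(1-\kappa)^2}\wedge1\Big),\qquad h(1)=1.
$$
We verify (2) with $\alpha=1-\theta$. Fix the value $\kappa=\theta/(\theta+x)$. The constraint $x\in[1-\theta,1]$ places $\theta$ between $\kappa$ and $1\wedge\kappa/(1-\kappa)$, and
$$
q(1-\theta,x)=2\theta-1+\frac{\kappa}{1-\kappa}\cdot\frac{(1-\theta)^2}{\theta}.
$$
This is convex in $\theta$. Its values at the two endpoints are $\kappa$ and $1\wedge\kappa^2/(1-\kappa)^2$. So $h$ is feasible, and (7) becomes (1). Moreover $h(\kappa)\le2\kappa$.

For the lower bound, rescale to $K=B(0,\sqrt n)$. Suppose that $\mathcal R(\hat\nu_n,t)\le MR(t)$ for all $n$ and $t$, with $M$ fixed. Lemma 2.2 with $\theta=1$ gives $q(\alpha_n,x)\le M+o(1)$ for every $x\in(0,1]$. This forces $\alpha_n\to0$. Taking $x=1$ and using (4),
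$$
\mathcal R(\hat\nu_n,1)\ge(1-o(1))n\ge(2-o(1))R(1). \tag{12}
$$
Apply this to estimators whose worst ratio is within $1/n$ of the price. ∎

## 3 Examples

The ball is not the only set with a price above one. The following bound measures the noise that stays inside $K$.

**Lemma 3.1.** If $K$ is a convex body with $0\in K\subset B(0,r)$, then for every $t>0$,
$$
\operatorname{Price}(K)\ge\Big(1+\frac{nt}{r^2}\Big)\Big(1-\sqrt{3\,\mathbb P(\sqrt tZ\notin K)}\Big).
$$

*Proof.* Suppose that $\mathcal R(\hat\nu,v)\le MR(v)$ for all $v$. At variance $v$ we then have $\mathbb E\|\hat\nu(Y)-Y\|^2\le2(M+1)nv$. Integrating over $\mu\in K$ gives
$$
\int\|\hat\nu(y)-y\|^2\,\mathbb P(y-\sqrt vZ\in K)\,dy\le2(M+1)nv\operatorname{vol}(K).
$$
Let $v\to0$. By Fatou's lemma, $\hat\nu(y)=y$ almost everywhere on $K$. The risk at $\mu=0$ and variance $t$ is thus at least $\mathbb E[\|\xi\|^2;\xi\in K]$. Since $\mathbb E\|\xi\|^4\le3n^2t^2$, this is at least $nt(1-\sqrt{3\mathbb P(\xi\notin K)})$. Now apply (4). ∎

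### 3.1 Ellipses

Let $K=\{x:\sum_ix_i^2/a_i\le1\}$, where $0<a_1\le\dots\le a_n$ and $a_n/a_1$ stays bounded. Let $H$ be the harmonic mean of the $a_i$. For fixed $\beta\in(0,1)$ and $t=\beta H/n$, Chebyshev's inequality gives $\mathbb P(\sqrt tZ\in K)\to1$. Taking $r^2=a_n$ and letting $\beta\to1$, we obtain
$$
1+H/a_n-o(1)\le\operatorname{Price}(K)\le2+o(1).
$$

### 3.2 $\ell_p$ balls

Let $K=\{x:\|x\|_p^p\le n\}$ for a fixed $p\in[2,\infty)$, so that $K\subset B(0,\sqrt n)$. By the law of large numbers, $\mathbb P(\sqrt tZ\in K)\to1$ whenever $t<(\mathbb E|Z_1|^p)^{-2/p}$. Therefore
$$
\liminf_{n\to\infty}\operatorname{Price}(K)\ge1+(\mathbb E|Z_1|^p)^{-2/p}.
$$
For $p=4$ this is $1+1/\sqrt3$.

## 4 Adaptivity at No Cost

We now ask on which noise levels the ratio can be brought down to $1+o(1)$. The following elementary fact is used twice.

**Lemma 4.1.** Let $\theta\in(0,1)$ and $(1-\theta)\vee\frac\theta{1+\theta}\le x_0\le1$. Then $q(x_0,x)\le\theta/(\theta+x)$ for all $x\in[x_0,1]$.

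*Proof.* The inequality is equivalent to
$$
(x-x_0)^2\le(\theta+x-1)\,\frac{x^2}{\theta+x}.
$$
We have $x-x_0\le\theta+x-1$ because $x_0\ge1-\theta$. We have $x-x_0\le x^2/(\theta+x)$ because $x_0\ge\theta/(1+\theta)\ge\theta x/(\theta+x)$. ∎

**Theorem 4.2.** Let $\varphi=(\sqrt5-1)/2$. If $\kappa_0\le\varphi$, every star-shaped set has an estimator with
$$
\mathcal R(\hat\nu,t)\le(1+Cn^{-c})R(t)\qquad\text{whenever }\kappa(t)\le\kappa_0 .
$$
If $\kappa_0>\varphi$, the ratio $1+o(1)$ on this range is unattainable for Euclidean balls.

*Proof.* By Theorem 2.8, we must decide when $h(\kappa)=\kappa$ is feasible on $[0,\kappa_0]$. The values of $x$ in (2) form the interval $[x_0,1]$, where
$$
x_0=(1-\theta)\vee\frac{\theta(1-\kappa_0)}{\kappa_0}.
$$
If $x_0>1$, there is nothing to check.

Let $\kappa_0\le\varphi$, and recall that $\varphi^2+\varphi=1$. If $\theta\le\varphi$, then $1-\theta\ge\theta/(1+\theta)$. If $\theta\ge\varphi$, then $(1-\kappa_0)/\kappa_0\ge\varphi\ge1/(1+\theta)$. In both cases Lemma 4.1 shows that $\alpha=x_0$ works.

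If $\kappa_0>\varphi$, take $\theta\in(\varphi,\kappa_0)$. The condition at $x=1-\theta$ forces $\alpha=1-\theta$. The condition at $x=1$ then reads $\theta^2\le\theta/(1+\theta)$, which is false. ∎

By (4), if $K\subset B(0,r)$, adaptation is thus free on all noise levels at which the signal-to-noise ratio $r^2/(n\sigma^2)$ is at most the golden ratio $(1+\sqrt5)/2$.

Theorem 4.2 gives no guarantee at smaller variances. Asking for one lowers the threshold.

**Theorem 4.3.** For every $\kappa_1\in(0,1/2)$ there is $C$ such that each star-shaped set has an estimator with
$$
\mathcal R(\hat\nu,t)\le CR(t)\ \text{ for all }t>0,\qquad\mathcal R(\hat\nu,t)\le(1+Cn^{-c})R(t)\ \text{ whenever }\kappa(t)\le\kappa_1 .
$$
For $\kappa_1=1/2$ this fails on Euclidean balls, even with $1+Cn^{-c}$ replaced by any constant below $2$.

*Proof.* Choose $\kappa_2\in(\kappa_1,1/2)$. Put $\theta_2=\kappa_2/(1-\kappa_2)<1$ and $M=1/(1-\theta_2)$. Let $h$ be the identity on $[0,\kappa_1]$, equal to $M$ on $[\kappa_2,1]$, and linear in between. Then $1\le h(\kappa)/\kappa\le M/\kappa_1$, so it suffices to check feasibility.

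If $\theta>\theta_2$, every $x\le1$ has $\theta/(\theta+x)>\kappa_2$, and $\alpha=0$ works. If $\theta\le\theta_2$, take $\alpha=x_0=(1-\theta)\vee(\theta/\theta_2)$. Lemma 4.1 covers $x\ge x_0$. For $1-\theta\le x<x_0$ we have $\theta/(\theta+x)>\kappa_2$ and $q(\alpha,x)\le1/x\le M$.

The last claim is (12), since $\kappa(1)\le1/2$ for $B(0,\sqrt n)$. ∎

## 5 Discussion

Over convex and star-shaped sets, an unknown variance costs asymptotically at most a factor of two, and Euclidean balls determine which trade-offs between noise levels are always available.

Our constants are sharp only as $n\to\infty$, and we did not try to optimize the exponent $c$. We do not know whether $\operatorname{Price}(K)\le2$ holds exactly in every dimension. Nor do we have a formula for the price of an individual set, even for the examples of Section 3.

The estimator is built from nearly minimax estimators for known variance, so it is not computationally efficient in general. Its analysis also relies on Stein's formula, whereas the estimator of Neykov (2023) keeps its rate under any sub-Gaussian noise. The exact price of an unknown sub-Gaussian parameter remains open.
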